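\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Learning Two Layer ReLU Networks Exactly\\ from Adversarially Corrupted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network labels an input $x\in\R^d$ by $\U^*f(\V^*x)$, where $\U^*\in\R^{m\times k}$, $\V^*\in\R^{k\times d}$, and $f(t)=\max\{t,0\}$ acts on each coordinate. Bakshi, Jayaram and Woodruff showed that if both matrices have rank $k$, they can be recovered exactly in polynomial time from correctly labeled Gaussian inputs.

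We show that exact recovery in polynomial time remains possible after an adversary inspects the sample and replaces a $\kappa^{-O(1)}$ fraction of it, inputs as well as labels. Here $\kappa$ bounds the condition number of $\V^*$. The fraction does not depend on $d$, $k$, $m$ or $\U^*$, so it is a constant whenever the hidden layer is well conditioned. It is optimal up to the exponent, since no algorithm tolerates a $12/\kappa$ fraction. We only assume that $\U^*$ has no zero column. In particular the output may be a scalar, and the sample size does not depend on the entries of $\U^*$. If the remaining labels also carry adversarial noise of root mean square $\nu$, we learn the network to error $\kappa^{O(1)}\nu$. Finally, for constant $\kappa$ we obtain exact recovery in polynomial time under Massart label noise of any constant rate below $1/2$.
\end{abstract}

\section{Introduction}

Fitting a neural network to data is NP-hard in the worst case. A large literature therefore asks when the weights can be found if the data really come from a network. The resulting algorithms depend on the model being right for nearly every example: they estimate moments to an accuracy that shrinks with the size of the network, or they solve equations that the examples must satisfy exactly. Real training sets contain mislabeled and planted examples, and their share need not shrink as the network grows.

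We study this issue for the two-layer network
\[
F(x)=\U^*f(\V^*x)=\sum_{i=1}^k u_i\,f(\ip{v_i}{x}),\qquad f(t)=\max\{t,0\},
\]
where the $u_i\in\R^m$ are the columns of $\U^*$ and the $v_i\in\R^d$ are the rows of $\V^*$. Since $f$ commutes with positive scalings, we take the $v_i$ to be unit vectors. The main theorem of Bakshi, Jayaram and Woodruff \cite[Section 4.2]{BJW} says that if $\U^*$ and $\V^*$ have rank $k$, then $n=\poly(d,m,\kappa(\U^*),\kappa(\V^*))$ examples $(x,F(x))$ with Gaussian $x$ suffice to recover both matrices exactly in $\poly(n)$ time. Here $\kappa(\cdot)$ is the condition number. We prove such a theorem in the strong contamination model of robust statistics.

\begin{definition}\label{def:model}
An $(\eta,\nu)$-corrupted sample is generated as follows. Draw $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ independently. An adversary who knows $F$ and all the $x_j$ chooses a set $O\subseteq[n]$ with $|O|\le\eta n$ and vectors $e_j\in\R^m$ with $\frac1n\sum_j\|e_j\|^2\le\nu^2$. The algorithm receives pairs $(\tilde x_j,y_j)$ that equal $(x_j,F(x_j)+e_j)$ for $j\notin O$ and are arbitrary for $j\in O$.
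\end{definition}

\subsection{Our Contributions}

Throughout, $\V^*$ has rank $k$ and unit rows, and the algorithm is given $k$ and a bound $\kappa\ge\max\{2,\kappa(\V^*)\}$. The matrix $\U^*$ has any number $m\ge1$ of rows and no zero column. We write $u_{\max}$ and $u_{\min}$ for the largest and smallest of the norms $\|u_i\|$. In the statements below, $C$ is a sufficiently large absolute constant.

\paragraph{Exact Recovery with Outliers.} Our main result is the following.

\medskip\noindent\textbf{Theorem \ref{thm:exact}.} \textit{Given a $(\kappa^{-C},0)$-corrupted sample of size $n\ge(dm\kappa/\delta)^C$, with probability $1-\delta$ one can recover $\U^*$ and $\V^*$ exactly, up to the order of the hidden units, in time $\poly(n,\log(u_{\max}/u_{\min}))$.}\medskip

If $\U^*$ has rank $k$, then $u_{\max}/u_{\min}\le\kappa(\U^*)$. So the case $O=\emptyset$ contains the theorem of \cite{BJW}, with $\kappa(\U^*)$ removed from the sample size and entering the running time only through its logarithm. The main point is that the tolerated fraction is independent of the size of the network and of its output weights. To our knowledge, no earlier algorithm running in time polynomial in $k$ recovers the weights from random examples with a constant fraction of adversarial outliers, even approximately and even for orthonormal $\V^*$.

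The fraction must decay polynomially in $\kappa$. Proposition \ref{prop:lower} shows that recovery is impossible at $\eta=12/\kappa$, whatever the sample size and running time.

\paragraph{Adversarial Additive Noise.} The same method handles noise on every label. The noise may depend on the inputs and need not have mean zero.

\medskip\noindent\textbf{Theorem \ref{thm:stable}.} \textit{Given $\nu>0$ and a $(\kappa^{-C},\nu)$-corrupted sample of size $n\ge(dm\kappa/\delta)^C$, with probability $1-\delta$ one can find, in time $\poly(n,\log(2+u_{\max}/\nu))$, a network $h$ with $k$ ReLUs and an affine skip connection such that $\|h-F\|_{L^2}\le\kappa^C\nu$.}

\paragraph{Massart Noise.} When the adversary controls only the labels of a random subset, we reach the optimal threshold of one half. The running time is polynomial for constant $\kappa$ and constant $\gamma\in(0,1]$.

\medskip\noindent\textbf{Theorem \ref{thm:massart}.} \textit{Suppose each example is exposed independently with probability $(1-\gamma)/2$, and an adversary rewrites the exposed labels. Let $R$ be given with $1/R\le u_{\min}\le u_{\max}\le R$. Then, for some $D\le(\kappa/\gamma)^C$, exact recovery is possible with probability $1-\delta$ from $n=\poly(m,(d+1)^D,1/\delta)$ examples in time $\poly(n,\log R)$.}\medskip

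The exponents in these results are large, and we have not optimized them. We treat only the ReLU, whereas \cite{BJW} also discusses other rectified activations.

\subsection{Related Work}

\paragraph{Recovering the Weights.} Moment methods recover well-conditioned networks approximately \cite{JSA,ZSJBD}. They extend to symmetric inputs \cite{GKLW}, and to biases and overcomplete hidden layers \cite{ATV}. Several of these works allow a scalar output. Their analyses need moments accurate to an inverse polynomial in the size of the network, so combining them with a robust moment estimator gives only an inverse polynomial fraction of outliers.

Besides mean-zero noise, \cite{BJW} treats two other noise models. For noise independent of the inputs, it gives an approximate fit in time $(\kappa(\U^*)/\eps)^{O(k^2)}\poly(n)$. For corruptions at uniformly random entries of the label matrix, it gives exact recovery when $\U^*$ is orthonormal and incoherent and $m$ is much larger than $k$. That result uses the redundancy within each label vector, which is lost when whole examples are replaced.

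\paragraph{Learning without Conditioning.} General networks can be PAC learned under Gaussian inputs in time $(dk/\eps)^{O(k)}$ \cite{DK}. For positive output weights, fully polynomial algorithms were found recently \cite{DDWZ,Zheng}. These results need no condition number and are incomparable to ours. They approximate the function rather than the weights, and they assume exact labels or mean-zero noise.

\paragraph{Adversarial Noise.} For a single neuron, there are constant-factor agnostic learners \cite{DGKKS,GV}, an exact recovery algorithm under Massart noise \cite{DPT}, and recovery guarantees under strong contamination \cite{DCB}. General robust learners for multi-index models apply to $k$ neurons, but their running time is exponential in $k$ \cite{DIKR}.

\subsection{Our Techniques}

Outliers bias any estimate of the moments of $F$ by an amount proportional to $\|F\|_{L^2}$. With a constant fraction of outliers, this bias can erase many neurons from the estimate. We therefore keep a hypothesis $h$ and estimate the moments of the residual $F-h$, for which the bias is a small multiple of the current error. The same principle is used in robust linear regression \cite{DKS}. For it to work here, we must turn moments with error $\Delta$ into a network with $L^2$ error $\kappa^{O(1)}\Delta$. Any factor of $k$ lost in this step would reappear in the outlier fraction.

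\paragraph{From Moments to a Network.} A semidefinite program produces symmetric matrices for which most of the $v_iv_i^T$ are approximate joint eigenvalues, that is, points of the quadratic pseudospectrum \cite{CLV}. We sample these points using a Gaussian matrix whose covariance comes from a Lindblad semigroup \cite{Lindblad}. Three ideas here come from work on orthogonal tensor decomposition \cite{MSS,SS}: bounding the spectral norms of flattenings, waiting for one unusually large Gaussian coefficient, and refining by a power iteration.

Accurate directions do not yet give an accurate network. If every $v_i$ is moved slightly toward one common vector, the errors add up coherently. We show that a cubic iteration removes this effect by forcing the matrix of candidates, spurious ones included, to have bounded norm. This lets us control the error in all Hermite degrees at once.

\paragraph{From Approximate to Exact.} Once the directions are accurate, we know on which side of each neuron's hyperplane every clean input lies. The labels are then linear in a known feature vector. We show that the $L^1$ and $L^2$ norms on these features agree up to $\kappa^{O(1)}$, so $\ell_1$ regression corrects the outliers, as in \cite{CT}. To avoid solving a linear program exactly, we use each approximate solution to identify one outlier, in the spirit of Tardos \cite{Tardos}.

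\subsection{Roadmap}

Section \ref{sec:fit} fits a network to perturbed Hermite coefficients. Section \ref{sec:exact} proves Theorems \ref{thm:exact} and \ref{thm:stable} and the lower bound. Section \ref{sec:massart} treats Massart noise.

\subsection{Preliminaries}

We write $a\lesssim b$ if $a\le\kappa^{c}b$ for an absolute constant $c$. Since $\kappa\ge2$, this also absorbs constant factors. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Euclidean, Frobenius and spectral norms, and $\|g\|_{L^p}=(\Ex\|g(x)\|^p)^{1/p}$ for $x\sim\mathcal N(0,I_d)$. For unit vectors, put
\[
\dist(c,c')=\min\{\|c-c'\|,\|c+c'\|\}\le\|cc^T-c'c'^T\|_F .
\]
The singular values of $\V^*$ lie in $[1/\kappa,\kappa]$, so $\dist(v_i,v_j)\ge\sqrt2/\kappa$ for $i\ne j$. Let $W=(\V^*)^\dagger$. Its columns satisfy $\ip{w_i}{v_j}=\mathbf 1[i=j]$, and $\|W\|_2\le\kappa$. We use the following elementary fact repeatedly.

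\begin{fact}\label{fact:gram}
If the Gram matrix of $y_1,\dots,y_r$ has spectrum in $[\lambda_-,\lambda_+]$, then for all vectors $z_i$,
$\lambda_-\sum_i\|z_i\|^2\le\|\sum_iz_i\otimes y_i\|_F^2\le\lambda_+\sum_i\|z_i\|^2$.
\end{fact}

For $g:\R^d\to\R^m$, let $T_p(g)\in\R^m\otimes(\R^d)^{\otimes p}$ be its degree-$p$ Hermite coefficient tensor, normalized so that $\|g\|_{L^2}^2=\sum_p\|T_p(g)\|_F^2$. For a unit vector $v$ we have $T_p(f(\ip v\cdot))=\alpha_pv^{\otimes p}$. Here $\alpha_0=1/\sqrt{2\pi}$, $\alpha_1=1/2$, $\alpha_p=0$ for odd $p\ge3$, and $\alpha_p^2=((p-3)!!)^2/(2\pi\,p!)$ for even $p\ge2$. In particular,
\begin{equation}\label{eq:alpha}
|\alpha_2|,|\alpha_4|\ge\tfrac1{13},\qquad \sum_pp\,\alpha_p^2=\tfrac12,\qquad \sum_{p>D}p\,\alpha_p^2=O(D^{-1/2}).
\end{equation}
Let $\psi(x)$ list the orthonormal Hermite polynomials of degree at most $4$. We identify $\T(g)=\Ex[g(x)\psi(x)^T]$ isometrically with $(T_0(g),\dots,T_4(g))$. Gaussian hypercontractivity \cite{OD} gives $\|q\|_{L^4}\le9\|q\|_{L^2}$ for polynomials of degree at most $4$, and hence $\|A\psi\|_{L^4}\le9\|A\|_F$ for every matrix $A$. By H\"older's inequality,
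\begin{equation}\label{eq:hyper}
\|\T(g)\|_F\le9\|g\|_{L^{4/3}}\le9\|g\|_{L^1}^{1/2}\|g\|_{L^2}^{1/2}.
\end{equation}

Let $\tilde f(t)=f(t)-t/2-\alpha_0=|t|/2-\alpha_0$, which is $f$ with Hermite degrees $0$ and $1$ removed. A \emph{hypothesis} is a function
\[
h(x)=\sum_{i=1}^k\hat u_i\tilde f(\ip{c_i}x)+Bx+b_0,\qquad\|c_i\|=1 .
\]
It is a network of $k$ ReLUs plus an affine map. The target $F$ is a hypothesis with $\hat u_i=u_i$ and $c_i=v_i$.

We need two probabilistic tools. The second combines the VC dimension bound of \cite{GJ} with the maximal inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW}.

\begin{fact}[\cite{Tropp}]\label{fact:tropp}
If $K_l\in\R^{d\times d}$ satisfy $\sum_lK_lK_l^T\preceq I$ and $\sum_lK_l^TK_l\preceq I$, and the $\gamma_l$ are independent standard Gaussians, then $\Pr[\|\sum_l\gamma_lK_l\|_2\ge s]\le2de^{-s^2/2}$.
\end{fact}

\begin{fact}\label{fact:vc}
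Let $\mathcal G$ be a class of real functions indexed by $w$ real parameters, with $|g|\le G$ for all $g\in\mathcal G$. Suppose that for each $(z,t)$, the condition $g(z)>t$ is a Boolean combination of at most $s$ polynomial inequalities of degree $O(1)$ in the parameters. Then, for i.i.d.\ $z_1,\dots,z_n$,
\[
\Ex\sup_{g\in\mathcal G}\Big|\frac1n\sum_jg(z_j)-\Ex g\Big|=O\Big(\sqrt{\Ex[G^2]\,w\log(2s)/n}\Big).
\]
\end{fact}

As in \cite{BJW}, we count operations on real numbers. We allow square roots and Gaussian sampling, and we treat eigendecompositions and exponentials of symmetric matrices as polynomial time primitives. Convex programs are only solved approximately.

\section{Fitting a Network to Perturbed Hermite Coefficients}\label{sec:fit}

In this section we are given $\Delta>0$ and $\hat\T=(\hat T_0,\dots,\hat T_4)$ with $\|\hat\T-\T(F)\|_F\le\Delta$. We do not assume that $\Delta$ is smaller than $u_{\min}$. We find a hypothesis that is $\kappa^{O(1)}\Delta$-close to $F$ in the following sense.

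\begin{definition}\label{def:close}
A hypothesis $h$ is $\Delta$-close to $F$ if $\|h-F\|_{L^2}\le\Delta$, if $\|T_p(h-F)\|_F\le\sqrt p\,|\alpha_p|\Delta$ for all $p\ge2$, and if, after reordering its units,
\[
\sum_{i=1}^k\Big(\|\hat u_i-u_i\|^2+\|u_i\|^2\dist(c_i,v_i)^2\Big)\le\Delta^2 .
\]
\end{definition}

\subsection{Sampling Approximate Joint Eigenvalues}

\begin{lemma}\label{lem:sampler}
There is a randomized polynomial time algorithm that takes symmetric $S_1,\dots,S_q\in\R^{d\times d}$ and $\tau>0$, and outputs $\hat\lambda\in\R^q$ with the following property. If $\lambda\in\R^q$ and some unit vector $z$ satisfy $\sum_a\|S_az-\lambda_az\|^2\le\tau^2$, then $\Pr[\|\hat\lambda-\lambda\|\le250\tau]=\Omega(d^{-17})$.
\end{lemma}

\begin{proof}
On $d\times d$ matrices define $\mathcal L(X)=\sum_a[S_a,[S_a,X]]$, where $[S,X]=SX-XS$. This operator is self-adjoint, $\ip X{\mathcal LX}=\sum_a\|[S_a,X]\|_F^2$, and $\mathcal L(I)=0$. Put $t=1/(100\tau^2)$ and $\Phi=e^{-t\mathcal L}$. Then $\Phi$ is self-adjoint and fixes $I$, so it preserves the trace.

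Call a linear map a \emph{Kraus map} if it has the form $X\mapsto\sum_lK_lXK_l^T$. A map $\Phi$ has this form exactly when the $d^2\times d^2$ matrix $J_\Phi[(i,j),(i',j')]=\Phi(e_je_{j'}^T)_{ii'}$ is symmetric positive semidefinite. In that case $J_\Phi$ is the covariance of $\sum_l\gamma_lK_l$ for independent standard Gaussians $\gamma_l$. Kraus maps form a closed convex cone that is closed under composition.

Let $D_a=S_a-\lambda_aI$, $H=\sum_aD_a^2$ and $E=e^{-tH}$. Commutators are unchanged when $S_a$ is replaced by $D_a$. Hence $-\mathcal L=\mathcal A+\mathcal J$, where $\mathcal AX=-HX-XH$ and $\mathcal JX=2\sum_aD_aXD_a$. Both $\mathcal J$ and $e^{s\mathcal A}:X\mapsto e^{-sH}Xe^{-sH}$ are Kraus maps. The Dyson series
\[
\Phi=e^{t\mathcal A}+\sum_{r\ge1}\int_{0\le s_1\le\dots\le s_r\le t}e^{(t-s_r)\mathcal A}\mathcal J\cdots\mathcal Je^{s_1\mathcal A}\,ds
\]
therefore shows that
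\begin{equation}\label{eq:kraus}
\Phi(X)=EXE+\sum_lK_lXK_l^T
\end{equation}
for some matrices $K_l$. Evaluating $\Phi$ and its adjoint at $I$ gives $\sum_lK_lK_l^T=\sum_lK_l^TK_l=I-E^2\preceq I$.

The algorithm uses only $\Phi$, which does not depend on $\lambda$. It draws a centered Gaussian matrix $G$ with covariance $J_\Phi$ and takes a top right singular vector $g$ of $G$. It then takes a top unit eigenvector $w$ of $X=\Phi(gg^T)$ and outputs $\hat\lambda_a=w^TS_aw$.

By \eqref{eq:kraus}, we may write $G=\gamma_0E+G'$ with $G'=\sum_l\gamma_lK_l$ independent of the standard Gaussian $\gamma_0$. Let $s=\sqrt{2\ln(4d)}$. By Fact \ref{fact:tropp} and the symmetry of $G'$, with probability at least $1/4$ we have both $\|G'\|_2\le s$ and $z^TG'z\ge0$. Independently, $\gamma_0\ge4s$ with probability $\Omega(d^{-17})$. Assume these events. Jensen's inequality gives $z^TEz\ge e^{-t\tau^2}\ge0.99$, so
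\[
\gamma_0\|Eg\|+s\ge\|Gg\|\ge z^TGz\ge0.99\gamma_0 .
\]
Thus $y=Eg$ satisfies $0.54\le\|y\|^2\le1$.

By \eqref{eq:kraus}, $X-yy^T$ is positive semidefinite, and its trace is at most $0.46$. So the top eigenvalue $\mu$ of $X$ is at least $0.54$, the others are at most $0.46$, and $\ip wy^2\ge0.08$. Since $xe^{-2tx}\le1/(2et)\le25\tau^2$ for $x\ge0$, we also have
\[
\sum_a\|[S_a,X]\|_F^2=\ip{gg^T}{\mathcal Le^{-2t\mathcal L}gg^T}\le25\tau^2,\qquad
\sum_a\|D_ay\|^2=g^THe^{-2tH}g\le25\tau^2 .
\]
The vector $r_a=(S_a-\hat\lambda_aI)w$ is orthogonal to $w$, and $[S_a,X]w=(\mu I-X)r_a$. Hence $(\sum_a\|r_a\|^2)^{1/2}\le5\tau/0.08$. Finally,
\[
(\hat\lambda_a-\lambda_a)\ip wy=\ip w{D_ay}-\ip{r_a}y ,
\]
so $\|\hat\lambda-\lambda\|\le(5\tau+5\tau/0.08)/\sqrt{0.08}\le250\tau$.
\end{proof}

\subsection{Recovering the Directions}

Put $Z_p=\sum_iu_i\otimes v_i^{\otimes p}$. For $p\in\{2,4\}$, let $\hat Z_p=\hat T_p/\alpha_p$, so that $\|\hat Z_p-Z_p\|_F\le13\Delta$. Fix the parameters
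\[
\beta=\kappa^3,\qquad\eps=\frac1{1000\beta^8},\qquad\tau=\frac\eps{2500\beta}.
\]
The variables of our convex program are symmetric $d\times d$ matrices $P$ and $N_{ab}$, for $a,b\in[d]$. Let $N(y,z)$ be the matrix with entries $y^TN_{ab}z$. Let $\mathcal M:(\R^d)^{\otimes3}\to\R^d$ be the linear map with $\mathcal M(y\otimes y'\otimes y'')=N(y,y')y''$. We call $(P,N)$ \emph{feasible} if
\[
I\preceq P\preceq\beta I,\qquad\sum_{a,b}N_{ab}^2\preceq\beta^2I,\qquad\|\mathcal M\|_2\le\beta .
\]
For $Y_p\in\R^m\otimes(\R^d)^{\otimes p}$, define $\Res(Y_2,Y_4)=(N_{ab}Y_2-PY_4[a,b])_{a,b}$. Here $Y_4[a,b]$ fixes the last two indices, and the matrices act on the last remaining mode. For a unit vector $c$, define
\[
\rho(c)=\Big(\sum_{a,b}\|N_{ab}c-(cc^T)_{ab}Pc\|^2\Big)^{1/2},\qquad\Psi(c)=\frac{N(c,c)c}{\|N(c,c)c\|}.
\]

\begin{mdframed}[frametitle={Algorithm 1: FitNetwork$(\hat\T,\Delta,\delta)$}]
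\begin{enumerate}
\item Find a feasible $(P,N)$ that minimizes $\|\Res(\hat Z_2,\hat Z_4)\|_F$ up to an additive $\beta\Delta$.
\item Run Lemma \ref{lem:sampler} $O(d^{17}\log(2k/\delta))$ times on the matrices $P^{-1/2}N_{ab}P^{-1/2}$, with parameter $\tau$. View each output $\hat\lambda$ as a $d\times d$ matrix, and record a unit vector $c$ minimizing $\|\hat\lambda-cc^T\|_F$ (a top eigenvector of $\hat\lambda+\hat\lambda^T$).
\item Discard every $c$ with $\rho(c)>\eps$. Among the rest, choose a maximal subset $c_1^0,\dots,c_r^0$ whose pairwise $\dist$ exceeds $1/(2\beta)$.
\item Iterate $c_j^{t+1}=\Psi(c_j^t)$ until $2^t\ge r+1+\|\hat Z_2\|_F/\Delta$. Call the results $c_1,\dots,c_r$.
\item Find $\hat u_1,\dots,\hat u_r$ minimizing $\|\hat Z_4-\sum_j\hat u_j\otimes c_j^{\otimes4}\|_F$. Keep the $k$ units with the largest $\|\hat u_j\|$, padding with units of weight zero if $r<k$.
\end{enumerate}
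\textbf{Output:} $h(x)=\sum_{j\text{ kept}}\hat u_j\tilde f(\ip{c_j}x)+\hat T_1x+\hat T_0$.
\end{mdframed}

\begin{lemma}\label{lem:sdp}
The pair found in Step 1 satisfies $\sum_i\|u_i\|^2\rho(v_i)^2\lesssim\Delta^2$.
\end{lemma}

\begin{proof}
For any $(P,N)$, the $(a,b)$ block of $\Res(Z_2,Z_4)$ is $\sum_iu_i\otimes v_i\otimes(N_{ab}v_i-(v_iv_i^T)_{ab}Pv_i)$. By Fact \ref{fact:gram},
\begin{equation}\label{eq:res}
\sum_i\|u_i\|^2\rho(v_i)^2\le\kappa^2\|\Res(Z_2,Z_4)\|_F^2 .
\end{equation}
Let $\sigma=\|\V^*\|_2$, so that $\sigma\le\kappa$ and $\sigma\|W\|_2\le\kappa$. Let $\Pi$ be the projection onto $\ker\V^*$, and consider
\[
P^*=\sigma^2WW^T+\Pi,\qquad N^*_{ab}=\sigma^2\sum_i(v_iv_i^T)_{ab}\,w_iw_i^T .
\]
Then $I\preceq P^*\preceq\kappa^2I$. For unit $z$, Fact \ref{fact:gram} gives
\begin{align*}
\Big(\sum_{a,b}\|N^*_{ab}z\|^2\Big)^{1/2}&=\sigma^2\Big\|\sum_i\ip{w_i}z\,v_i\otimes v_i\otimes w_i\Big\|_F\le\sigma^2\|W\|_2^2\le\beta,\\
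\|(\mathcal M^*)^Tz\|_F&=\sigma^2\Big\|\sum_i\ip{v_i}z\,w_i\otimes w_i\otimes v_i\Big\|_F\le\sigma^3\|W\|_2^2\le\beta .
\end{align*}
So $(P^*,N^*)$ is feasible. It has $\Res(Z_2,Z_4)=0$, because $N_{ab}^*v_i=(v_iv_i^T)_{ab}\,\sigma^2w_i$ and $P^*v_i=\sigma^2w_i$.

For any feasible pair, replacing $(Z_2,Z_4)$ by $(\hat Z_2,\hat Z_4)$ changes $\Res$ by at most $26\beta\Delta$. The pair found therefore has $\|\Res(Z_2,Z_4)\|_F\le53\beta\Delta$, and \eqref{eq:res} finishes the proof.
\end{proof}

We record four properties of a feasible pair. For all $y,z$ and all unit $c,c'$,
\begin{gather}
\|N(y,z)\|_F\le\beta\|y\|\|z\|,\qquad\|N(y,c)-(y^TPc)cc^T\|_F\le\rho(c)\|y\|,\label{eq:N}\\
|\rho(c)-\rho(c')|\le4\beta\dist(c,c'),\qquad|c^TPc'|\dist(c,c')\le\rho(c)+\rho(c').\label{eq:rho}
\end{gather}
The first three follow from the constraints and the definition of $\rho$, which is even. For the last, apply \eqref{eq:N} to both sides of $N(c',c)=N(c,c')$.

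\begin{lemma}\label{lem:contract}
Let $v,c$ be unit vectors with $\rho(v)\le\eps$ and $\|c-v\|\le1/(8\beta)$. Then $\|N(c,c)c\|\ge1/2$ and $\|\Psi(c)-v\|\le8\rho(v)+\frac12\|c-v\|$.
\end{lemma}

\begin{proof}
Put $z=c-v$. By symmetry, $N(c,c)=N(v+2z,v)+N(z,z)$. By \eqref{eq:N}, $N(c,c)c=\mu v+e$, where
\[
\mu=\big((v+2z)^TPv\big)\ip vc\ge\tfrac23,\qquad\|e\|\le2\rho(v)+\beta\|z\|^2\le\tfrac16 .
\]
This gives the first claim. For the second, $\|\Psi(c)-v\|\le2\|e\|/\mu\le6\rho(v)+3\beta\|z\|^2$.
\end{proof}

Let $\mathcal I=\{i:\rho(v_i)\le\tau\}$. By Lemma \ref{lem:sdp}, the other units have little total weight:
\begin{equation}\label{eq:light}
\sum_{i\notin\mathcal I}\|u_i\|^2\le\tau^{-2}\sum_i\|u_i\|^2\rho(v_i)^2\lesssim\Delta^2 .
\end{equation}

\begin{lemma}\label{lem:directions}
With probability $1-\delta$, the vectors $c_1,\dots,c_r$ of Step 4 satisfy the following.
\begin{enumerate}
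\item There is an injection $\pi:\mathcal I\to[r]$ with $\dist(c_{\pi(i)},v_i)\le21\eps$ for all $i\in\mathcal I$, and
\[\sum_{i\in\mathcal I}\|u_i\|^2\dist(c_{\pi(i)},v_i)^2\lesssim\Delta^2 .\]
\item The Gram matrix of the $c_j$ is at most $9\beta^5I$, and that of the $c_j^{\otimes3}$ is at least $I/(2\beta^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i\in\mathcal I$. Since $P\succeq I$, Lemma \ref{lem:sampler} applies with $\lambda=v_iv_i^T$ and $z=P^{1/2}v_i/\|P^{1/2}v_i\|$. So with probability $1-\delta$, for every $i\in\mathcal I$ Step 2 records some $c$ with $\dist(c,v_i)\le\|cc^T-v_iv_i^T\|_F\le500\tau$. By \eqref{eq:rho}, $\rho(c)\le\tau+2000\beta\tau\le\eps$, so $c$ is not discarded.

Suppose two surviving vectors have $\dist(c,c')\le1/(2\beta)$. Then $|c^TPc'|\ge1/2$, and \eqref{eq:rho} improves the bound to $\dist(c,c')\le4\eps$. By maximality, each $v_i$ with $i\in\mathcal I$ is therefore within $\dist$ at most $5\eps$ of some $c^0_{\pi(i)}$. The map $\pi$ is injective because $10\eps<\sqrt2/\kappa$.

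Apply Lemma \ref{lem:contract} inductively, once with $v=c_j^0$ and once with $v=\pm v_i$. For all $t$, this gives
\begin{equation}\label{eq:iterates}
\|c_j^t-c_j^0\|\le16\eps,\qquad\dist(c^t_{\pi(i)},v_i)\le16\rho(v_i)+5\eps\,2^{-t}\le21\eps .
\end{equation}
By Fact \ref{fact:gram}, $(\sum_i\|u_i\|^2)^{1/2}\le\kappa(\|\hat Z_2\|_F+13\Delta)\lesssim2^t\Delta$ at the final $t$. Together with Lemma \ref{lem:sdp}, this proves the first claim.

For the second claim, \eqref{eq:rho} gives $|(c_j^0)^TPc_l^0|\le4\beta\eps$ for $j\neq l$. By \eqref{eq:iterates}, $|(c_j^t)^TPc_l^t|\le36\beta\eps$ for all $t$. Let $g_t$ be the spectral norm of the Gram matrix of the $c_j^t$, and let $K_t$ be the Gram matrix of the $(P^{1/2}c_j^t)^{\otimes3}$. The diagonal entries of $K_t$ lie in $[1,\beta^3]$, and
\begin{equation}\label{eq:gersh}
\sum_{l\ne j}|(K_t)_{jl}|\le36\beta\eps\sum_l\ip{Pc_j^t}{c_l^t}^2\le36\beta^3\eps\,g_t\le\frac{g_t}{25\beta^5}.
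\end{equation}
The Gram matrix of the $(c_j^t)^{\otimes3}$ lies between $\beta^{-3}K_t$ and $K_t$. By Lemma \ref{lem:contract}, $c_j^{t+1}$ is $\mathcal M((c_j^t)^{\otimes3})$ times a scalar in $(0,2]$. Gershgorin's theorem now yields
\[
g_{t+1}\le4\beta^2\Big(\beta^3+\frac{g_t}{25\beta^5}\Big)\le4\beta^5+\frac{g_t}2 .
\]
Since $g_0\le r$, at the final $t$ we have $g_t\le8\beta^5+2^{-t}r\le9\beta^5$. Substituting this in \eqref{eq:gersh} gives $K_t\succeq I/2$.
\end{proof}

\subsection{Recovering the Network}

To pass from directions to $L^2$ error, we must sum over all Hermite degrees. A telescoping bound loses a factor $p$ in degree $p$, and $\sum_pp^2\alpha_p^2$ diverges. The next lemma uses the separation of the directions to lose only $\sqrt p$. For vectors $c$ and $z$, write
\[
\partial_p(c;z)=\sum_{q=1}^pc^{\otimes(q-1)}\otimes z\otimes c^{\otimes(p-q)} .
\]

\begin{lemma}\label{lem:tangent}
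Let $c_i$ be unit vectors whose pairwise $\dist$ is at least $1/\kappa$ and whose Gram matrix is at most $LI$. Let $z_i\perp c_i$, and let $a_i\in\R^m$. For every $p\ge2$,
\[
\Big\|\sum_ia_i\otimes\partial_p(c_i;z_i)\Big\|_F^2\le3\kappa^2Lp\sum_i\|a_i\|^2\|z_i\|^2 .
\]
\end{lemma}

\begin{proof}
Put $S=\sum_i\|a_i\|^2\|z_i\|^2$, and expand the square over pairs $(q,q')$ of positions. Each of the $p$ terms with $q=q'$ is at most $LS$, by Fact \ref{fact:gram} applied to a mode that carries $c_i$. Each of the $p(p-1)$ other terms equals
\[
\sum_{i\ne j}\ip{a_i}{a_j}\ip{z_i}{c_j}\ip{c_i}{z_j}\ip{c_i}{c_j}^{p-2},
\]
because the summands with $i=j$ vanish. For $i\ne j$ we have $|\ip{c_i}{c_j}|\le\mu:=1-1/(2\kappa^2)$. By the AM--GM inequality, the sum is at most $\mu^{p-2}\sum_{i,j}\|a_i\|^2\ip{z_i}{c_j}^2\le\mu^{p-2}LS$. Finally, $(p-1)\mu^{p-2}\le\sum_{l\ge0}\mu^l=2\kappa^2$.
\end{proof}

\begin{proposition}\label{prop:fit}
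There is $\Gamma=\kappa^{O(1)}\ge1$ such that, if $\|\hat\T-\T(F)\|_F\le\Delta$, then with probability $1-\delta$ Algorithm 1 outputs a hypothesis that is $\Gamma\Delta$-close to $F$. Its running time is polynomial in $d$, $m$, $\kappa$, $\log(1/\delta)$ and $\log(2+\|\hat\T\|_F/\Delta)$.
\end{proposition}

\begin{proof}
Assume the conclusions of Lemma \ref{lem:directions}. Negating $c_j$ affects neither Step 5 nor $h$, so we may assume $\|c_{\pi(i)}-v_i\|=\dist(c_{\pi(i)},v_i)$.

For $i\in\mathcal I$ and $s\in[0,1]$, let $y_i(s)$ be the normalization of $(1-s)v_i+sc_{\pi(i)}$. The vector being normalized has norm at least $1/2$. Hence the Gram matrix of the $y_i(s)$ has norm $\lesssim1$, and $\|y_i'(s)\|\le2\|c_{\pi(i)}-v_i\|$. Also $y_i'(s)\perp y_i(s)$, and the pairwise $\dist$ of the $y_i(s)$ is at least $\sqrt2/\kappa-84\eps\ge1/\kappa$. The derivative of $y_i(s)^{\otimes p}$ is $\partial_p(y_i(s);y_i'(s))$. Integrating the bound of Lemma \ref{lem:tangent} over $s$ gives, for $p\geq2$,
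\[
\Big\|\sum_{i\in\mathcal I}u_i\otimes\big(c_{\pi(i)}^{\otimes p}-v_i^{\otimes p}\big)\Big\|_F\lesssim\sqrt p\,\Delta .
\]
Define $u^\circ_{\pi(i)}=u_i$ for $i\in\mathcal I$, and $u_j^\circ=0$ for the other $j\in[r]$. By \eqref{eq:light} and Fact \ref{fact:gram},
\begin{equation}\label{eq:compare}
\Big\|\sum_ju_j^\circ\otimes c_j^{\otimes p}-Z_p\Big\|_F\lesssim\sqrt p\,\Delta\qquad(p\ge2).
\end{equation}

The case $p=4$ shows that $u^\circ$ has residual $\lesssim\Delta$ in Step 5, and so the minimizer $\hat u$ does too. Hence $\|\sum_j(\hat u_j-u_j^\circ)\otimes c_j^{\otimes4}\|_F\lesssim\Delta$. Fact \ref{fact:gram}, applied to the vectors $c_j^{\otimes3}$, gives $\sum_j\|\hat u_j-u_j^\circ\|^2\lesssim\Delta^2$.

Let $\bar u_j=\hat u_j$ if $j$ is kept, and $\bar u_j=0$ otherwise. Among families with at most $k$ nonzero members, $\bar u$ is closest to $\hat u$. Since $u^\circ$ is such a family,
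\begin{equation}\label{eq:weights}
\sum_j\|\bar u_j-u_j^\circ\|^2\le4\sum_j\|\hat u_j-u_j^\circ\|^2\lesssim\Delta^2 .
\end{equation}
For $p\ge2$ we have $T_p(h-F)=\alpha_p(\sum_j\bar u_j\otimes c_j^{\otimes p}-Z_p)$. Its norm is $\lesssim\sqrt p\,|\alpha_p|\Delta$, by \eqref{eq:compare}, \eqref{eq:weights} and Fact \ref{fact:gram} applied to the $c_j$. In degrees $0$ and $1$ the error is at most $\Delta$. By \eqref{eq:alpha}, $\|h-F\|_{L^2}\lesssim\Delta$.

For the parameter bound, match $i\in\mathcal I$ with $\pi(i)$ whenever $\pi(i)$ is kept. These pairs contribute $\lesssim\Delta^2$. By \eqref{eq:light} and \eqref{eq:weights}, the unmatched units on both sides have total squared weight $\lesssim\Delta^2$, so they can be matched arbitrarily.

Step 1 minimizes the norm of a linear function of $(P,N)$ over a convex set. This set contains the unit ball around $(2I,0)$ and has radius $O(\beta\sqrt d)$, and the objective is $O(\beta\|\hat\T\|_F)$ on it. The ellipsoid method therefore runs in the stated time, as do the other steps.
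\end{proof}

\section{A Polynomial Time Exact Algorithm for Corrupted Samples}\label{sec:exact}

We now apply Proposition \ref{prop:fit} repeatedly to the same sample, halving the error each time, and then round to the exact weights.

\subsection{Properties of the Sample}

The rounding step uses the feature vector
\[
\xi(x)=\Big(1,\ x,\ \big(\sign(\ip{v_i}x)\,x-2\alpha_0v_i\big)_{i\in[k]}\Big)\in\R^{1+(k+1)d}.
\]
We have $F=\Theta\xi$, where the blocks of $\Theta$ are $\alpha_0\sum_iu_i$, $\frac12\U^*\V^*$, and $\frac12u_iv_i^T$ for $i\in[k]$.

\begin{lemma}\label{lem:features}
There is $\Lambda=\kappa^{O(1)}\ge2$ such that $\Ex\ip b\xi^2\le\frac\Lambda8\|b\|^2$ and $\Ex|\ip b\xi|\ge\frac4\Lambda\|b\|$ for all $b$.
\end{lemma}

\begin{proof}
Let $\phi=\ip b\xi$. Write the last $k$ blocks of $b$ as $\lambda_iv_i+z_i$ with $z_i\perp v_i$. The last $k$ blocks of $\xi$ are even and have mean zero, so $T_0(\phi)$ and $T_1(\phi)$ are the first two blocks of $b$. The function $\sign(\ip{v_i}x)\ip{z_i}x$ is the $L^2$ derivative of $|\ip cx|$ as the unit vector $c$ passes through $v_i$ with velocity $z_i$. Therefore
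\[
T_p(\phi)=2\alpha_p\sum_i\big(\lambda_iv_i^{\otimes p}+\partial_p(v_i;z_i)\big)\qquad(p\ge2).
\]
Fact \ref{fact:gram}, Lemma \ref{lem:tangent} and \eqref{eq:alpha} give $\|\phi\|_{L^2}\lesssim\|b\|$.

Contract the first three modes of $T_4(\phi)/(2\alpha_4)$ with $w_i$. Every term of index other than $i$ vanishes, leaving
\[
q_i=(\lambda_i+3\ip{w_i}{z_i})v_i+z_i .
\]
Thus $\|z_i\|\le\|q_i\|$ and $|\lambda_i|\le(1+3\kappa)\|q_i\|$. The $q_i$ are distinct fibers of the tensor obtained by applying $W^T$ to three modes, so $\sum_i\|q_i\|^2\le\kappa^6\|T_4(\phi)/(2\alpha_4)\|_F^2$. It follows that $\|b\|\lesssim\|\T(\phi)\|_F$. By \eqref{eq:hyper}, $\|b\|^2\lesssim\|\phi\|_{L^1}\|\phi\|_{L^2}\lesssim\|\phi\|_{L^1}\|b\|$.
\end{proof}

For the rest of the section, fix
\[
\zeta=\frac1{32\Gamma},\qquad\eta=\min\Big\{\zeta^6,\frac1{36\Lambda^3}\Big\},
\]
and assume that the sample is $(\eta,\nu)$-corrupted. Note that $\eta\ge\kappa^{-C}$. Let $\clip_M$ be the projection onto the ball of radius $M$ in $\R^m$. It is $1$-Lipschitz.

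\begin{lemma}\label{lem:good}
If $n\ge(dm\kappa/\delta)^C$, then with probability $1-\delta/2$ the original inputs $x_1,\dots,x_n$ satisfy:
\begin{enumerate}
\item[(a)] $\frac1n\sum_j\psi(x_j)\psi(x_j)^T\preceq2I$.
\item[(b)] $\frac1n\sum_j\ip b{\xi(x_j)}^2\le\frac\Lambda4\|b\|^2$ and $\frac1n\sum_j|\ip b{\xi(x_j)}|\ge\frac2\Lambda\|b\|$ for all $b$.
\item[(c)] For every hypothesis $h$ and every $M>0$, the function $g=\clip_M\circ(F-h)$ satisfies
\[\Big\|\frac1n\sum_jg(x_j)\psi(x_j)^T-\T(g)\Big\|_F\le\zeta^3M .\]
\item[(d)] $|\ip{v_i}{x_j}|>n^{-2}$ and $\|x_j\|\le n$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), apply Fact \ref{fact:vc} to $\ip b\psi^2$, $\ip b\xi^2$ and $|\ip b\xi|$ over unit vectors $b$. The envelopes have second moment $\poly(d)$.

For (c), fix one entry of $g\psi^T/M$. It is bounded by the absolute value of one entry of $\psi$, which has second moment $1$. It has $O(k(d+m)+md)$ parameters, namely $M$ and those of $h$. Fix $x$ and one of the $2^k$ sign patterns of $(\ip{c_i}x)_i$. Then each coordinate of $F(x)-h(x)$ is a quadratic in the parameters. After splitting on whether clipping is active and squaring to remove the norm, comparing the entry with a threshold takes $O(1)$ polynomial inequalities of bounded degree. So Fact \ref{fact:vc} applies with $s=2^{O(k)}$. Sum over the at most $m(d+1)^4$ entries and use Markov's inequality.

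Property (d) fails with probability at most $(k+d)/n$.
\end{proof}

We assume (a)--(d) from now on. They hold for all hypotheses at once, so it does not matter that our hypotheses depend on the sample. To limit the influence of corrupted inputs, we use the standard covariance reweighting of robust statistics \cite{DKKLMS}.

\begin{lemma}\label{lem:reweight}
Suppose $\frac1n\sum_j\phi_j\phi_j^T\preceq LI$, and we are given vectors $\tilde\phi_j$ that equal $\phi_j$ for $j\notin O$. In polynomial time we can find $\omega\in[0,1]^n$ with $\frac1n\sum_j\omega_j\tilde\phi_j\tilde\phi_j^T\preceq LI$ such that, for every matrix $A$,
\[
\frac1n\sum_{j\in O}\omega_j\|A\tilde\phi_j\|+\frac1n\sum_{j=1}^n\big(1-\omega_j\mathbf 1[j\notin O]\big)\|A\phi_j\|\le3\sqrt{\eta L}\,\|A\|_F .
\]
\end{lemma}

\begin{proof}
Set $\omega_j=0$ whenever $\|\tilde\phi_j\|^2>nL$, which happens only for $j\in O$. In the remaining coordinates, the weights satisfying the matrix inequality form a convex set containing the cube $[0,1/n]^{n'}$, where $n'$ is the number of these coordinates. Maximize $\sum_j\omega_j$ over this set up to an additive $\eta n$, by the ellipsoid method. The indicator of $[n]\setminus O$ is feasible, so $\sum_j\omega_j\ge(1-2\eta)n$. The coefficients in the two sums then total at most $\eta n$ and $3\eta n$. By Cauchy--Schwarz, the left side is at most $(\sqrt{\eta L}+\sqrt{3\eta L})\|A\|_F$.
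\end{proof}

\subsection{Reducing the Error}

\begin{mdframed}[frametitle={Algorithm 2: RobustExactNetwork}]
\textbf{Input:} An $(\eta,\nu)$-corrupted sample. For exact recovery, $\nu=0$.
\begin{enumerate}
\item Compute weights $\omega$ by Lemma \ref{lem:reweight}, with $\tilde\phi_j=\psi(\tilde x_j)$ and $L=2$.
\item Let $nY$ be the sum of the $\|y_j\|$ with the $\lfloor\eta n\rfloor$ largest omitted. Set $h=0$ and $\Delta=\Lambda^{3/2}(Y+\nu)+\nu/\zeta$.
\item For $t=1,2,\dots$, until all $k$ units of $h$ have $\|\hat u_i\|\ge4n^3\Delta$:
\begin{enumerate}
\item With $M=\Delta/\zeta^2$, compute $\hat\T=\T(h)+\frac1n\sum_j\omega_j\clip_M\big(y_j-h(\tilde x_j)\big)\psi(\tilde x_j)^T$.
\item Set $h\leftarrow\text{FitNetwork}(\hat\T,\Delta/(2\Gamma),\delta/(4t^2))$ and $\Delta\leftarrow\Delta/2$.
\end{enumerate}
\item Define $\hat\xi$ like $\xi$, with the directions $c_i$ of $h$ in place of the $v_i$. Compute new weights by Lemma \ref{lem:reweight}, with $\tilde\phi_j=\hat\xi(\tilde x_j)$ and $L=\Lambda$.
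\item Regress each output coordinate on $\hat\xi$, using Lemma \ref{lem:regress}.
\end{enumerate}
\textbf{Output:} The weight matrices, read off from the regression coefficients.
\end{mdframed}

\begin{lemma}\label{lem:start}
The value set in Step 2 satisfies $\|F\|_{L^2}\le\Delta\lesssim ku_{\max}+\nu$.
\end{lemma}

\begin{proof}
By (b), $Y\le\frac1n\sum_{j\notin O}\|y_j\|\le\sqrt\Lambda\|\Theta\|_F+\nu$. Since $\|\Theta\|_F\le2ku_{\max}$, the upper bound follows.

Let $J$ be the set of indices that are neither omitted nor in $O$, so $|J|\ge(1-2\eta)n$. By (b) and Cauchy--Schwarz, every row $b$ of $\Theta$ satisfies
\[
\frac1n\sum_{j\in J}|\ip b{\xi(x_j)}|\ge\Big(\frac2\Lambda-\sqrt{2\eta\Lambda}\Big)\|b\|\ge\frac{\|b\|}\Lambda .
\]
By Minkowski's inequality, $Y+\nu\ge\frac1n\sum_{j\in J}\|\Theta\xi(x_j)\|\ge\|\Theta\|_F/\Lambda$. Finally, $\|F\|_{L^2}\le\sqrt\Lambda\|\Theta\|_F$ by Lemma \ref{lem:features}.
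\end{proof}

\begin{lemma}\label{lem:halve}
Suppose that round $t$ starts with $\|F-h\|_{L^2}\le\Delta$ and $\nu\le\zeta\Delta$. Then, with probability $1-\delta/(4t^2)$, it produces a hypothesis that is $(\Delta/2)$-close to $F$.
\end{lemma}

\begin{proof}
Put $r=F-h$ and $g=\clip_M\circ\,r$. For $j\notin O$, the vector $\clip_M(y_j-h(\tilde x_j))$ is within $\|e_j\|$ of $g(x_j)$. All clipped vectors have norm at most $M$. So for every $A$ with $\|A\|_F=1$, Lemma \ref{lem:reweight} and (a) give
\[
\Big\langle A,\ \hat\T-\T(h)-\frac1n\sum_jg(x_j)\psi(x_j)^T\Big\rangle
\le3\sqrt{2\eta}\,M+\frac1n\sum_j\|e_j\|\|A\psi(x_j)\|\le3\sqrt{2\eta}\,M+\sqrt2\,\nu .
\]
This is at most $4\sqrt2\,\zeta\Delta$. By (c), replacing the empirical average by $\T(g)$ costs at most $\zeta\Delta$. Since $\Pr[\|r(x)\|>M]\le\zeta^4$, inequality \eqref{eq:hyper} and H\"older's inequality give
\[
\|\T(r-g)\|_F\le9\big\|r\,\mathbf 1[\|r\|>M]\big\|_{L^{4/3}}\le9\|r\|_{L^2}\Pr[\|r\|>M]^{1/4}\le9\zeta\Delta .
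\]
In total, $\|\hat\T-\T(F)\|_F\le16\zeta\Delta=\Delta/(2\Gamma)$. Now apply Proposition \ref{prop:fit}.
\end{proof}

\subsection{Exact Recovery of the Weights}

An outlier may differ from a correct example by an arbitrarily small amount, so no fixed accuracy separates the two. The following procedure adapts to the size of the corruptions, and its running time does not depend on that size.

\begin{lemma}\label{lem:regress}
Let vectors $\phi_j$, reals $y_j$ and weights $\omega_j\in[0,1]$ be given, with $y_j=\ip{b^*}{\phi_j}$ for $j\notin O$. Suppose that, for a given $L$ with $L^{3/2}<n$, we have $\frac1n\sum_j\omega_j\phi_j\phi_j^T\preceq LI$ and
\begin{equation}\label{eq:sharp}
\frac1n\sum_{j\notin O}\omega_j|\ip b{\phi_j}|-\frac1n\sum_{j\in O}\omega_j|\ip b{\phi_j}|\ge\frac{\|b\|}L\qquad\text{for all }b .
\end{equation}
Then $b^*$ can be computed exactly with $\poly(n)$ operations.
\end{lemma}

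\begin{proof}
Let $r_j(b)=\omega_j|y_j-\ip b{\phi_j}|$ and $\ell(b)=\frac1n\sum_jr_j(b)$. The function $\ell$ is convex and $\sqrt L$-Lipschitz. By \eqref{eq:sharp} and the triangle inequality, $\ell(b)-\ell(b^*)\ge\|b-b^*\|/L$.

Compute a minimizer $b^0$ of $\sum_jr_j(b)^2$ by Gaussian elimination, and put $\ell_0=\ell(b^0)$. Comparing the $\ell_1$ and $\ell_2$ norms of the residuals gives $\ell_0\le\sqrt n\,\ell(b^*)$. Also $\|b^0-b^*\|\le L\ell_0$. If $\ell_0=0$, we output $b^0=b^*$.

Otherwise, $O(L^3n^4)$ steps of the subgradient method, started at $b^0$, find $b^1$ with $\ell(b^1)\le\ell(b^*)+\ell_0/n^2$. Then $\|b^1-b^*\|\le L\ell_0/n^2$. Since $\omega_j\|\phi_j\|\le\sqrt{nL}$, every $j\notin O$ satisfies
\[
r_j(b^1)\le\frac{L^{3/2}\ell_0}{n^{3/2}}<\frac{\ell_0}{\sqrt n}\le\ell(b^*)\le\ell(b^1)\le\max_lr_l(b^1).
\]
So an index maximizing $r_l(b^1)$ lies in $O$ and has positive weight. Set its weight to zero, which preserves both hypotheses, and start again. This happens at most $|O|$ times.
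\end{proof}

\begin{theorem}[Exact Recovery with Outliers]\label{thm:exact}
Given a $(\kappa^{-C},0)$-corrupted sample of size $n\ge(dm\kappa/\delta)^C$, with probability $1-\delta$ Algorithm 2 recovers $\U^*$ and $\V^*$ exactly, up to the order of the hidden units, in time $\poly(n,\log(u_{\max}/u_{\min}))$.
\end{theorem}

\begin{proof}
With probability $1-\delta$, properties (a)--(d) hold and every call to Algorithm 1 succeeds. By Lemmas \ref{lem:start} and \ref{lem:halve}, after each round $h$ is $\Delta$-close to $F$ for the current value of $\Delta$. Order its units accordingly.

\emph{Termination.} Once $\Delta\le u_{\min}/(5n^3)$, we have $\|\hat u_i\|\ge u_{\min}-\Delta\ge4n^3\Delta$ for all $i$. By Lemma \ref{lem:start}, the loop therefore ends within $O(\log(nu_{\max}/u_{\min}))$ rounds. In round $t$ we have $\|\hat\T\|_F/\Delta=O(2^t)$, so the round takes time $\poly(n,t)$. Whenever the loop ends, $\|u_i\|\ge\|\hat u_i\|-\Delta\ge3n^3\Delta$. By Definition \ref{def:close}, there are then signs $s_i$ with $\|c_i-s_iv_i\|\le1/(3n^3)$.

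\emph{Regression.} By (d), $\sign\ip{c_i}{x_j}=s_i\sign\ip{v_i}{x_j}$ for all $i$ and all original inputs $x_j$. So the block of $\hat\xi(x_j)$ belonging to unit $i$ is $s_i$ times that of $\xi(x_j)$, plus the constant $2\alpha_0(s_iv_i-c_i)$. The first coordinate of $\xi$ is $1$. Hence $\hat\xi(x_j)=Q\xi(x_j)$ for a fixed matrix $Q$ within spectral distance $1/2$ of a diagonal sign matrix. By (b),
\begin{equation}\label{eq:hatxi}
\frac1n\sum_j\hat\xi(x_j)\hat\xi(x_j)^T\preceq\Lambda I,\qquad\frac1n\sum_j|\ip b{\hat\xi(x_j)}|\ge\frac{\|b\|}\Lambda .
\end{equation}
Thus Lemma \ref{lem:reweight} applies in Step 4. With its weights and $\phi_j=\hat\xi(\tilde x_j)$, the left side of \eqref{eq:sharp} is at least
\[
\big(1/\Lambda-3\sqrt{\eta\Lambda}\big)\|b\|\ge\|b\|/(2\Lambda).
\]
For $j\notin O$ we have $y_j=\Theta Q^{-1}\hat\xi(\tilde x_j)$. Lemma \ref{lem:regress}, with $L=2\Lambda$, therefore computes every row of $\Theta Q^{-1}$ exactly.

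\emph{Reading off the weights.} The nonconstant blocks of $\Theta Q^{-1}$ are $B=\frac12\U^*\V^*$ and $B_i=\frac12s_iu_iv_i^T$. Since $u_i\neq0$, the row space of $B_i$ is a line. Its unit vector that has positive inner product with $c_i$ is $\tilde v_i=s_iv_i$, and $u_i=2B_i\tilde v_i$. Let $\tilde\V$ have rows $\tilde v_i$. Since $2B=\sum_is_iu_i\tilde v_i^T$, the $i$th column of $2B\tilde\V^\dagger$ is $s_iu_i$. This determines $s_i$, and with it $v_i$.
\end{proof}

\subsection{Extension to Adversarial Additive Noise}

\begin{theorem}[Recovery with Outliers and Noise]\label{thm:stable}
Given $\nu>0$ and a $(\kappa^{-C},\nu)$-corrupted sample of size $n\ge(dm\kappa/\delta)^C$, with probability $1-\delta$ one can find a hypothesis that is $\kappa^C\nu$-close to $F$, in time $\poly(n,\log(2+u_{\max}/\nu))$.
\end{theorem}

\begin{proof}
Run Steps 1--3 of Algorithm 2, but end the loop when $\Delta<\nu/\zeta$ and output $h$. At least one round is run, and Lemma \ref{lem:halve} applies to every round. So the output is $32\Gamma\nu$-close to $F$. By Lemma \ref{lem:start}, there are $O(\log(n(2+u_{\max}/\nu)))$ rounds.
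\end{proof}

\subsection{Necessity of the Dependence on $\kappa$}

The construction below adapts the pair of nearly parallel neurons used for the sample lower bound in \cite[Section 4.4]{BJW}.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge12$ and $2\le k\le\min\{d,m\}$. For every $n$, no algorithm recovers $\V^*$ from a $(12/\kappa,0)$-corrupted sample with probability $2/3$ on all networks with $\kappa(\V^*)\le\kappa$, even if $\U^*$ has rank $k$.
\end{proposition}

\begin{proof}
First let $k=d=m=2$. Let $\V_\theta$ have rows $(\cos\theta,\pm\sin\theta)$, and put $\theta=2\arctan(1/\kappa)$. Then $\kappa(\V_\theta)\le\kappa(\V_{\theta/2})=\kappa$. Consider
\[
F_1(x)=f(\V_\theta x),\qquad F_2(x)=\V_\theta\V_{\theta/2}^{-1}f(\V_{\theta/2}x).
\]
The rows of $\V_{\theta/2}$ are positive combinations of those of $\V_\theta$. So both networks equal $\V_\theta x$ when both entries of $\V_\theta x$ are positive, and both vanish when both entries are negative. They therefore disagree with probability at most $2\theta/\pi\le4/(\pi\kappa)$.

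By Markov's inequality, with probability at least $7/8$ they disagree on at most $12n/\kappa$ of the inputs. In that case the adversary can turn a sample labeled by $F_2$ into the same sample labeled by $F_1$. The success probabilities on the two networks thus sum to at most $9/8$, so one of them is less than $2/3$. For larger $k$, add to both networks the same orthonormal units on new input and output coordinates. This does not change the condition numbers of the hidden layers.
\end{proof}

\section{An Exact Algorithm for Massart Noise}\label{sec:massart}

In this section the inputs are uncorrupted. Each index is placed in $O$ with probability $(1-\gamma)/2$, independently of everything else. An adversary who sees the whole sample then rewrites the labels in $O$. At $\gamma=0$, the adversary can label the examples in $O$ by a second network, and the two networks cannot be told apart. So the threshold $1/2$ below is optimal.

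\begin{theorem}[Exact Recovery with Massart Noise]\label{thm:massart}
Let $\gamma\in(0,1]$ and $R$ be given, with $1/R\le u_{\min}\le u_{\max}\le R$. For some $D\le(\kappa/\gamma)^C$, one can recover $\U^*$ and $\V^*$ exactly, up to the order of the hidden units, with probability $1-\delta$ from $n=\poly(m,(d+1)^D,1/\delta)$ examples in time $\poly(n,\log R)$.
\end{theorem}

\begin{proof}
We run the loop of Algorithm 2 with a different estimate $\hat\T$. We start from $h=0$ and $\Delta=2kR$, for which $h$ is $\Delta$-close to $F$. Put $\eps_1=\gamma/(2592\,\Gamma^2)$. By \eqref{eq:alpha}, we can choose $D=\Theta(\eps_1^{-4})$ with $\sum_{p>D}p\,\alpha_p^2\le\eps_1^2$. Let $\mathcal P_\Delta$ be the set of polynomial maps $q:\R^d\to\R^m$ of degree at most $D$ with $\|q\|_{L^2}\le\Delta$. Let $\chi_j=-1$ for $j\in O$ and $\chi_j=1$ otherwise, so that $\Ex\chi_j=\gamma$.

\emph{Uniform convergence.} Consider the functions $\|(F-h-q)(x)\|/\Delta$, where $\Delta>0$, $h$ is $\Delta$-close to $F$, and $q\in\mathcal P_\Delta$. The parameter bound in Definition \ref{def:close}, together with the $L^2$ bound in degrees $0$ and $1$, gives $\|(F-h)(x)\|\le2\sqrt k\,(1+\|x\|)\Delta$. Also $\|q(x)\|\le\Delta\|\psi_D(x)\|$, where $\psi_D$ lists the orthonormal Hermite polynomials of degree at most $D$. So the class has an envelope with second moment $\poly((d+1)^D)$.

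As in Lemma \ref{lem:good}, Fact \ref{fact:vc} applies with $s=2^{O(k)}$. With probability $1-\delta/2$, all these functions, and their products with $\chi$, have empirical means within $\eps_1$ of their expectations. In the same event we include (b), (d) and the following consequence of Lemma \ref{lem:features} and Fact \ref{fact:vc}:
\begin{equation}\label{eq:massart}
\frac1n\sum_j\chi_j|\ip b{\xi(x_j)}|\ge\frac{2\gamma}\Lambda\|b\|\qquad\text{for all }b .
\end{equation}

\emph{One round.} Suppose $h$ is $\Delta$-close to $F$, and put $r=F-h$. By the projected subgradient method, find $\hat q\in\mathcal P_\Delta$ that minimizes $\ell(q)=\frac1n\sum_j\|y_j-h(x_j)-q(x_j)\|$ up to an additive $\eps_1\Delta$. For every $q$, the triangle inequality gives
\[
\frac1n\sum_j\chi_j\|(q-r)(x_j)\|\le\ell(q)-\ell(r)\le\frac1n\sum_j\|(q-r)(x_j)\| .
\]
The degree-$D$ truncation $q^*$ of $r$ lies in $\mathcal P_\Delta$, and $\|q^*-r\|_{L^2}\le\eps_1\Delta$ by Definition \ref{def:close}. Hence
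\[
\gamma\|\hat q-r\|_{L^1}-\eps_1\Delta\le\ell(\hat q)-\ell(r)\le\ell(q^*)-\ell(r)+\eps_1\Delta\le3\eps_1\Delta .
\]
Also $\|\hat q-r\|_{L^2}\le2\Delta$. By \eqref{eq:hyper}, the estimate $\hat\T=\T(h+\hat q)$ is within $9\sqrt{8\eps_1/\gamma}\,\Delta=\Delta/(2\Gamma)$ of $\T(F)$. Proposition \ref{prop:fit} then gives a $(\Delta/2)$-close hypothesis.

\emph{Rounding.} As in the proof of Theorem \ref{thm:exact}, the loop ends within $O(\log(nR))$ rounds, and then $\hat\xi(x_j)=Q\xi(x_j)$ with the singular values of $Q$ in $[1/2,2]$. By \eqref{eq:hatxi} and \eqref{eq:massart}, Lemma \ref{lem:regress} applies with all weights equal to $1$ and $L=\Lambda/\gamma$. The matrices $\U^*$ and $\V^*$ are read off as before.
\end{proof}

\end{document}
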